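# Timed Opacity for All Parameter Valuations Is Undecidable with One Clock and One Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An execution time of a timed system is opaque if it is the duration both of a run that visits a private location and of a run that avoids it. André, Lime, Marinho and Sun compute the opaque execution times of a timed automaton, and propose to repair a leaking system by steering it towards them. If the system depends on timing parameters that the designer does not know, this calls for an execution time that is opaque for *every* parameter valuation. We show that the existence of such a time is undecidable for parametric timed automata with one clock and one parameter, over integer as well as rational valuations. Over rational valuations, this remains true when the parameter is confined to an arbitrarily short interval. With one clock and a sufficiently large fixed number of rational parameters, the problem is $\Sigma^1_1$-complete, and the only such time can be $\pi$. For lower-bound/upper-bound automata with unrestricted valuations, the problem is decidable. Our proof also shows that sentences $\exists d\,\forall n\,\varphi$ of Presburger arithmetic with divisibility, with $\varphi$ quantifier-free, are undecidable.

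**Keywords:** opacity, parametric timed automata, execution times, divisibility, undecidability

## 1 Introduction

The time a program takes to answer may reveal which branch it took. André, Lime, Marinho and Sun [ALMS22] study this leak for timed automata (TAs) [AD94] and parametric timed automata (PTAs) [AHV93]. They show that the opaque execution times of a TA can be computed. For a PTA, they give a semi-algorithm that synthesizes the pairs $(v,d)$ such that the time $d$ is opaque under the valuation $v$.

**Uniform opacity.** Our problem is not posed in [ALMS22], but it arises from two choices made there. First, the time bound $\epsilon$ of an instruction is kept as a parameter, so that the analysis does not depend on the architecture (Section 9.2). Second, a leaking model counts as fixable when it has opaque execution times, to which one may try to restrict it (Sections 9.4 and 9.5).

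The experiments of [ALMS22] eliminate $\epsilon$ existentially, which gives the times that are opaque on *some* architecture. A repair that works on every architecture needs a time that is opaque for *all* valuations. We call such a time *uniformly opaque*. We ask how far the computation of opaque times extends from TAs to this setting, and show that it already fails for the smallest PTAs.

**Summary of the contributions.** We prove that the existence of a uniformly opaque time is:

1. undecidable with one clock and one parameter, integer or rational, and $\Sigma^0_1$-complete over integer valuations (Theorem 1);
2. undecidable with one clock and one rational parameter ranging over any prescribed interval $[a,b]$, where $0\le a<b$ are rational (Theorem 2);
3. $\Sigma^1_1$-complete with one clock and a sufficiently large fixed number of rational parameters (Theorem 4);
4. decidable for L/U-PTAs, when all integer or all rational valuations are allowed (Proposition 2).

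The third result follows from a construction that realizes the irrational points of any effectively closed subset of $(3,4)$ as a set of uniformly opaque times (Theorem 3). The first has a purely arithmetic consequence (Corollary 1).

**Outline.** Section 2 discusses earlier work, Section 3 fixes notation and Section 4 states the problem. Sections 5 and 6 treat one parameter and several parameters, respectively. Section 7 gives the decidable subclass and Section 8 concludes.

## 2 Related works

**Opacity and timed automata.** Opacity against an attacker who observes timed actions is undecidable for TAs [Cas09]. When only the execution time is observed, full opacity is decidable [ALMS22], and it is now known to be coNEXPTIME-complete [DL26]. The parametric variants are surveyed in [ALL+23].

The undecidability results of [ALMS22] use at least three clocks. Reachability, from which they are derived, has since been shown undecidable with two clocks and two integer parameters [TW26].

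The closest work is by André, Arcile and Lefaucheux [AAL24], on one-clock PTAs with integer parameters. They show that the existence of a valuation with an opaque time is decidable. The existence of a fully opaque valuation is undecidable with sufficiently many parameters, but with one parameter it is decidable and exact synthesis is possible. In these problems the valuation is chosen before the time. Theorem 1 shows that the opposite order is undecidable in the same one-parameter class.

**Execution times and divisibility.** Bruyère and Raskin [BR07] express divisibility by the duration of a parametric loop, an idea we use throughout. They deduce that parametric TCTL is undecidable with one parametric clock. Their reduction uses one parameter for each variable of an arbitrary sentence of arithmetic with divisibility, and copies its quantifier prefix. We have only the prefix $\exists d\,\forall p$, and only the single time $d$ can be tested.

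The theory of addition and divisibility is undecidable [Rob49], and its existential fragment is decidable [Bel76, Lip78]. One quantifier alternation gives undecidability when many variables are allowed [Lip81]. The theory is decidable if only one variable occurs in divisors and this variable is quantified first [BI05]. In our sentences, too, only one variable occurs in divisors, but it is quantified last. We know of no earlier undecidability result for this theory with only two quantifiers.

**Borrowed techniques.** We code counter machines by prime powers, following Minsky [Min67] and Conway [Con72]. We make them reversible by recording their history, following Bennett [Ben73] and Morita [Mor96]. Our moduli resemble those of Gödel's $\beta$-function. Section 6 uses Robinson's definition of squaring from least common multiples [Rob49] and the Davis–Putnam–Robinson–Matiyasevich theorem [Mat93].

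## 3 Preliminaries

### 3.1 Parametric timed automata

We use the model of [ALMS22]. A PTA $\mathcal A$ has finitely many locations, clocks, parameters and edges. Edges carry guards and may reset clocks, and locations carry invariants. Guards and invariants are conjunctions of constraints $x\bowtie h$, where $x$ is a clock, ${\bowtie}\in\{<,\le,=,\ge,>\}$, and $h$ is an affine function of the parameters with integer coefficients. Time is dense, and all clocks start at $0$.

A valuation $v$ assigns a non-negative rational to each parameter, and turns $\mathcal A$ into a TA $v(\mathcal A)$. We fix a private location, and a final location without outgoing edges. A run to the final location is *private* if it visits the private location, and *public* otherwise. Let $D_{\rm priv}(v)$ and $D_{\rm pub}(v)$ be the sets of durations of these runs. The opaque times are
$$\mathrm{Op}(v)=D_{\rm priv}(v)\cap D_{\rm pub}(v).$$
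The TA is *fully opaque* if $D_{\rm priv}(v)=D_{\rm pub}(v)$.

**Lemma 1 ([ALMS22, Section 5.1 and Proposition 1]).** *Let $N$ be a common denominator of the values of $v$. Then $\mathrm{Op}(v)$ is a union of points $i/N$ and open intervals $(i/N,(i+1)/N)$ with $i\in\mathbb N$. Given $\mathcal A$, $v$ and such a point or interval, one can decide whether it is included in $\mathrm{Op}(v)$.*

### 3.2 Delay expressions

We describe one-clock PTAs by *delay expressions*. Under a valuation, each expression denotes a subset of $\mathbb R_{\ge0}$.

- An interval, whose bounds are integer affine functions of the parameters or $\infty$, denotes its non-negative part. We write $\{h\}$ for $[h,h]$.
- A test $\langle C\rangle$, where $C$ is a Boolean combination of linear constraints on the parameters, denotes $\{0\}$ if $C$ holds and $\emptyset$ otherwise.
- $E\cup F$ is the union, $E+F$ is the set of sums, and $E^*$ is the set of finite sums of elements of $E$, including $0$.

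**Lemma 2 (realization).** *From delay expressions $E_{\rm priv}$ and $E_{\rm pub}$ one can compute a one-clock PTA, with the same parameters, whose private and public durations they denote under every valuation.*

*Proof.* Let every edge reset the clock $x$. An interval is one edge. An atomic test $0\bowtie h$ is an edge with guard $x=0\wedge x\bowtie h$, and other tests are unions of sums of atomic ones. The three operations are the usual constructions for regular expressions, with connecting edges guarded by $x=0$. The initial location chooses between the two automata at time $0$, and the first is entered through the private location in zero time. ∎

We will often need periodic sets. Suppose that $m>0$ and $|f|,|g|\le\kappa m$ for the valuations under consideration, where $\kappa$ is an integer. Put
$$\mathrm{Per}(m,f,g)=\{m\}^*+\bigcup_{|i|\le\kappa+1}[f+im,\;g+im].$$
This expression denotes the non-negative part of $[f,g]+m\mathbb Z$. Indeed, if $d\ge0$ belongs to that set, then $d\bmod m$ equals $y+im$ for some $y\in[f,g]$, and necessarily $|i|\le\kappa+1$.

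## 4 Uniform timed opacity problems

### 4.1 Definitions

**Definition 1 (uniform timed opacity).** Let $V$ be a set of valuations. The set of *uniformly opaque* times of $\mathcal A$ over $V$ is
$$U_V(\mathcal A)=\bigcap_{v\in V}\mathrm{Op}(v).$$
We write $U_{\mathbb N}$ and $U_{\mathbb Q}$ when $V$ consists of all integer valuations and all rational valuations, respectively.

**Example 1.** Let $E=\{p+2\}\cup(\{p+2\}^*+[1,p+1])$. For $p=0$, it contains only positive integers. A positive integer belongs to $E$ for every $p\in\mathbb N$ iff it is $1$ or a prime. Take $E_{\rm priv}=E$ and $E_{\rm pub}=\{2\}+E$. Then $U_{\mathbb N}$ consists of $3$ and the larger members of the twin prime pairs.

### 4.2 Decision problem

> **Uniform timed opacity problem over $V$:**
>
> INPUT: A PTA $\mathcal A$, a private location, a final location.
>
> PROBLEM: Is $U_V(\mathcal A)$ non-empty?

Without parameters, this problem is decidable by [ALMS22, Proposition 1]. Without clocks, the parameters play no role. One clock and one parameter is therefore the first case to consider.

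## 5 The theory of uniform timed opacity with one parameter

### 5.1 An arithmetic problem

A *window* is a triple $(m,f,g)$ of integer affine functions of a variable $t$, where $m(t)=\alpha t+\beta$ with $\alpha,\beta\ge1$. It *holds* at $(t,d)$ if
$$d\in[f(t),g(t)]+m(t)\mathbb Z.$$
A *window system* consists of an integer $R\ge1$ and two finite sets of windows $\mathcal W_1,\mathcal W_2$. A *solution* is a positive multiple $d$ of $R$ such that, for every integer $t\ge1$, each of the two sets contains a window that holds at $(t,d)$.

We allow only two disjunctions because opacity provides only two: the choice of a private run and the choice of a public run.

We reduce from the halting problem for counter machines. A rule of such a machine has a source state, a target state, a guard and a vector that is added to the counters. The guard is a conjunction of tests $c=0$ and $c\ge1$, and the counters must remain non-negative. The machine is deterministic if at most one rule is enabled in each configuration. It *halts* if its run from the initial configuration $\gamma_0=(q_0,\vec0)$ is finite.

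Halting is $\Sigma^0_1$-complete for deterministic two-counter machines with updates in $\{-1,0,1\}$ [Min67]. We may assume that there are $k\ge1$ rules and that none enters $q_0$.

**Lemma 3 (unique predecessors).** *From such a machine $\mathcal M$ one can compute a deterministic machine $\mathcal M'$, with updates in $[-1,k]$, that halts iff $\mathcal M$ halts and has the following properties.*

1. *At most one rule leads to any given configuration, and none leads to $\gamma_0$.*
2. *Which rule leads to a configuration, if any, depends only on its state and on the values $\min(c,k+1)$ of its counters.*

*In particular, the run of $\mathcal M'$ from $\gamma_0$ never repeats a configuration.*

*Proof.* Number the rules $e=0,\dots,k-1$, and let rule $e$ go from $q^-_e$ to $q^+_e$. Add counters $y,z$, states $\mathsf{mul}_e$, and states $\mathsf{mov}_{q,j}$ for $q\ne q_0$ and $j\in\mathbb Z/k\mathbb Z$. The rules of $\mathcal M'$ are the following.

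| | Source and target | Guard | Update |
|---|---|---|---|
| (a) | $q^-_e\to\mathsf{mul}_e$ | guard of $e$, and $y=0$ | update of $e$ |
| (b) | $\mathsf{mul}_e\to\mathsf{mul}_e$ | $z\ge1$ | $z\gets z-1,\ y\gets y+k$ |
| (c) | $\mathsf{mul}_e\to\mathsf{mov}_{q^+_e,e}$ | $z=0$ | $y\gets y+e$ |
| (d) | $\mathsf{mov}_{q,j}\to\mathsf{mov}_{q,j-1}$ | $y\ge1$ | $y\gets y-1,\ z\gets z+1$ |
| (e) | $\mathsf{mov}_{q,0}\to q$ | $y=0$ | none |

This machine is deterministic. Along its run, $y\equiv j\pmod k$ holds in state $\mathsf{mov}_{q,j}$. It therefore simulates rule $e$, replaces $z$ by $kz+e$, and reaches $q_e^+$ with $y=0$. So halting is preserved.

The state $\mathsf{mul}_e$ is entered by (a) with $y=0$, or by (b) with $y\ge1$. The state $\mathsf{mov}_{q,j}$ is entered by at most one rule (c), with $z=0$, or by (d), with $z\ge1$. An original state other than $q_0$ is entered only by (e), and $q_0$ is never entered. This proves property 1.

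Property 2 holds because a counter whose value is at least $k+1$ was positive before the last update. Finally, by property 1, a repetition could be traced backwards to give a predecessor of $\gamma_0$. ∎

**Proposition 1 (window systems).** *From $\mathcal M$ one can compute a window system that has a solution iff $\mathcal M$ halts. Both of its sets contain the window $(4t+1,1,4t)$.*

The idea is that the divisors of $d$ describe a finite box of configurations, while the divisors of $d+1$ mark some of these configurations. The first disjunction says that the outer boundary of the box is marked. The second says that marks propagate to predecessors and that $\gamma_0$ is unmarked. Together they force the run to stay in the box.

*Proof.* **Coding.** Give each state and each counter of $\mathcal M'$ its own prime, congruent to $1$ modulo $4$ and different from $5$. The *code* $[\gamma]$ of a configuration is the prime of its state, multiplied by each counter prime raised to the value of that counter. Let $G$ be the product of all these primes, and put
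$$H=G^{k+1},\qquad K=10H,\qquad R=20H^3.$$
If $\gamma\to\gamma'$, then $[\gamma']$ divides $H[\gamma]$, and $[\gamma]$ divides $H[\gamma']$.

For $n\ge1$, let $n_G$ be the largest divisor of $n$ whose prime factors all divide $G$. Call $n$ *initial* if $n_G=[\gamma_0]$. Define
$$\lambda(n)=\begin{cases}[\gamma]/[\gamma']&\text{if }n_G=[\gamma']\text{ and }\gamma\to\gamma',\\ 1&\text{if there is no such pair.}\end{cases}$$
This is well defined by Lemma 3, and $\lambda(n)n$ is an integer. The residue of $n$ modulo $H$ determines the exponents of $n_G$, truncated at $k+1$. Hence, again by Lemma 3, it determines $\lambda(n)$ and whether $n$ is initial.

Let $d$ be a positive multiple of $R$. We say that

- $n$ is *visible* if $n\equiv1\pmod4$, $n\mid d$ and $5n\nmid d$;
- $n$ is *marked* if $Kn+1\mid d+1$.

Consider the following two conditions.

- $\Phi(n,d)$: if $n$ is visible and $Hn\nmid d$, then $n$ is marked.
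- $\Psi(n,d)$: if $n$ is visible and marked, then $n$ is not initial and $\lambda(n)n$ is marked.

We claim that
$$\mathcal M\text{ halts}\iff\text{some positive multiple $d$ of $R$ satisfies }\Phi(n,d)\wedge\Psi(n,d)\text{ for all }n\ge1.\tag{1}$$

**($\Leftarrow$)** Let $d$ be such a number, and suppose that the run $\gamma_0,\gamma_1,\dots$ of $\mathcal M'$ is infinite. Let $W$ be the largest power of $5$ dividing $d$, and put $n_i=W[\gamma_i]$. Each $n_i$ that divides $d$ is visible.

The $n_i$ are pairwise distinct, and $n_0\mid d$ because $G\mid d$. So there is an index $j$ such that $n_0,\dots,n_j$ divide $d$ and $n_{j+1}$ does not. As $n_{j+1}\mid Hn_j$, we have $Hn_j\nmid d$, and $\Phi$ shows that $n_j$ is marked.

Since $\lambda(n_i)n_i=n_{i-1}$ for $i\ge1$, condition $\Psi$ shows in turn that $n_{j-1},\dots,n_0$ are marked. But $n_0$ is initial, which contradicts $\Psi(n_0,d)$.

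**($\Rightarrow$)** Let $C$ be the finite set of codes on the run of $\mathcal M'$. Choose a power $A$ of $G$ that is divisible by $H^3$ and by $Hc$ for every $c\in C$. Let $S$ be the set of divisors of $HA$. Choose a power $W$ of $5$ with $W>(HA)^{|S|}$. Put
$$m_u=KWu+1\quad(u\in S),\qquad B=\operatorname{lcm}_{u\in S\setminus C}m_u,\qquad L=\operatorname{lcm}_{u\in S}m_u.$$
The number $L$ is coprime to $10G$.

For $c\in C$ and $u\in S\setminus C$, the number $\gcd(m_c,m_u)$ divides $um_c-cm_u=u-c$, which is non-zero. Therefore
$$\gcd(m_c,B)\le\prod_{u\in S\setminus C}|u-c|\le(HA)^{|S|}<m_c .$$
It follows that, for $u\in S$, we have $m_u\mid B$ iff $u\notin C$.

We now choose a residue $\rho$ modulo $L$ by the Chinese remainder theorem. Let a prime $\ell$ have exponent $i\ge1$ in $L$ and exponent $j$ in $B$. We require
$$\rho\equiv\ell^j-1\pmod{\ell^i}\ \text{ if }j\ge1,\qquad\rho\equiv1\pmod{\ell^i}\ \text{ if }j=0.$$
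As $L$ is odd, this gives $\gcd(\rho,L)=1$ and $\gcd(\rho+1,L)=B$.

By Dirichlet's theorem, there is a prime $P\equiv3\pmod4$ with $4AWP\equiv\rho\pmod L$. Set $d=4AWP$, which is a multiple of $R$. Then $\gcd(d+1,L)=B$, so
$$\text{for }u\in S,\qquad Wu\text{ is marked}\iff u\notin C.\tag{2}$$

Every odd prime factor of $d$ other than $P$ is $1$ modulo $4$. Hence no visible number is divisible by $P$, and the visible numbers are exactly the $n=Wu$ with $u\mid A$. Fix such an $n$.

- If $Hn\nmid d$, then $Hu\nmid A$, so $u\notin C$. By (2), $n$ is marked. Thus $\Phi(n,d)$ holds.
- If $n$ is marked, then $u\notin C$, so $n$ is not initial. The number $u'=\lambda(n)u$ divides $Hu$, and so lies in $S$. Either $u'=u$, or $u'$ codes the predecessor of the configuration coded by $u$. Since $C$ is closed under successors, $u'\notin C$ in both cases. By (2), $\lambda(n)n=Wu'$ is marked. Thus $\Psi(n,d)$ holds.

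This proves (1).

**Windows.** The number $1$ is never visible, because $5\mid d$. We may therefore restrict (1) to $n=4t+1$ with $t\ge1$. For $1\le r\le H$, put $c_r=K\lambda(r)$. This integer is divisible by $10G$, and $c_rH$ divides $R$. The two conditions become
$$\begin{aligned}
\Phi:\quad& n\nmid d\ \vee\ 5n\mid d\ \vee\ Hn\mid d\ \vee\ Kn+1\mid d+1,\\
\Psi:\quad& n\nmid d\ \vee\ 5n\mid d\ \vee\ Kn+1\nmid d+1\ \vee\bigvee_{r\text{ not initial}}\big(n\equiv r\ (\mathrm{mod}\ H)\ \wedge\ c_rn+1\mid d+1\big).
\end{aligned}$$
For an integer $d$, the condition $m\mid d+i$ is the window $(m,-i,-i)$, and its negation is the window $(m,1-i,m-1-i)$. In particular, $n\nmid d$ is the window $(4t+1,1,4t)$.

It remains to express each conjunction in $\Psi$ by a single window. Let $\xi_r$ be an inverse of $c_rr+1$ modulo $c_rH$. It exists because $G\mid c_r$. If $d+1=\xi\,(c_rn+1)$, then $\xi\,(c_rn+1)\equiv1\pmod{c_rH}$, because $R\mid d$. Hence
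$$\xi\equiv\xi_r\ (\mathrm{mod}\ c_rH)\iff c_rn+1\equiv c_rr+1\ (\mathrm{mod}\ c_rH)\iff n\equiv r\ (\mathrm{mod}\ H).$$
So the conjunction is equivalent to the window $\big(c_rH(c_rn+1),f,f\big)$ with $f=\xi_r(c_rn+1)-1$.

After the substitution $n=4t+1$, both coefficients of every modulus are positive. We take the windows of $\Phi$ as $\mathcal W_1$ and those of $\Psi$ as $\mathcal W_2$. ∎

**Corollary 1 (two quantifiers).** *It is undecidable whether a sentence $\exists d\,\forall n\,\varphi(d,n)$, with $\varphi$ quantifier-free, holds in $(\mathbb N;0,1,+,\mid)$.*

*Proof.* In (1), multiplications by constants are repeated sums, and congruences with constant moduli are divisibilities. The function $\lambda$ is eliminated by the finite disjunction over $r$ above. Take $\varphi$ to be $d\ne0\wedge R\mid d\wedge(n=0\vee(\Phi\wedge\Psi))$. ∎

The number of quantifiers is optimal, since existential sentences, and hence universal ones, are decidable [Bel76, Lip78].

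### 5.2 Undecidability with one clock

**Theorem 1 (undecidability).** *The uniform timed opacity problem is undecidable for PTAs with one clock and one parameter, both over integer and over rational valuations. Over integer valuations it is $\Sigma^0_1$-complete, for this class and for general PTAs.*

*Proof.* Take the window system of Proposition 1. For $j=1,2$, let
$$\begin{aligned}
F_j&=[0,p)\ \cup\ \big(\{p\}+\{1\}^*+(0,1)\big)\ \cup\bigcup_{(m,f,g)\in\mathcal W_j}\mathrm{Per}\big(m(p),f(p),g(p)\big),\\
E_j&=\big(\langle p<1\rangle+\{R\}+\{R\}^*\big)\ \cup\ \big(\langle p\ge1\rangle+F_j\big).
\end{aligned}$$
Since $m(p)\ge p+1$, the largest absolute value of a coefficient of $f$ or $g$ can serve as $\kappa$. Apply Lemma 2 with $E_{\rm priv}=E_1$ and $E_{\rm pub}=E_2$.

For $p<1$, and in particular for $p=0$, the opaque times are the positive multiples of $R$. Let $d$ be one of them, and let $p\ge1$.

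- Suppose that $p$ is not an integer. Then either $d<p$, or $d-p$ is positive and not an integer. So $d$ belongs to both $F_1$ and $F_2$.
- Suppose that $p$ is an integer. The second term of $F_j$ contains no integer. The first term contains $d$ only if $d<p$, and then the window $(4t+1,1,4t)$ holds at $(p,d)$. So $d\in F_j$ iff some window of $\mathcal W_j$ holds at $(p,d)$.

Thus both $U_{\mathbb N}$ and $U_{\mathbb Q}$ equal the set of solutions of the window system. This set is non-empty iff $\mathcal M$ halts.

For the upper bound, consider any PTA with integer valuations. By Lemma 1, if $U_{\mathbb N}$ is non-empty, then it contains some $d\in\frac12\mathbb N$. It suffices to decide membership for a given such $d$.

On a run of duration $d$, all clocks stay in $[0,d]$. We may therefore truncate the value of every bound to the range $[-1,\lfloor d\rfloor+1]$ without changing these runs. Only finitely many TAs result, and Presburger arithmetic decides which of them arise from an integer valuation. We apply Lemma 1 to each of those. ∎

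**Remark 1.** Two consequences hold for one clock and one integer parameter. No computable function of the automaton bounds the first uniformly opaque time. Also, the solution of the timed opacity synthesis problem of [ALMS22] cannot be computed in any formalism in which one can decide whether some $d$ is paired with all valuations.

### 5.3 Undecidability for a bounded parameter

Theorem 1 uses arbitrarily large values of $p$, whereas the duration of an instruction is usually known up to a small tolerance. Such knowledge does not restore decidability.

**Theorem 2 (bounded parameter).** *Fix rationals $0\le a<b$. The uniform timed opacity problem over $[a,b]\cap\mathbb Q$ is undecidable for PTAs with one clock and one parameter, even if $D_{\rm pub}(v)=\mathbb R_{\ge0}$ for every $v$.*

*Proof.* We first show that solvability remains undecidable for window systems in which the constant term $\beta$ of every modulus divides $R$. Given any system, let $R'$ be a positive common multiple of $R$ and of all these constant terms. The positive multiples of $R$ are the numbers $d'+d_0$, where $d'$ is a positive multiple of $R'$ and $d_0$ is a multiple of $R$ in $(-R',0]$.

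For each $d_0$, form the system with $R'$ in place of $R$ and with windows $(m,f-d_0,g-d_0)$. The original system has a solution iff one of these finitely many systems has one. We may therefore assume that $\beta\mid R$ for every window.

We now represent the integer $t$ by $\tau=1/t\in(0,1]$. Consider a window $(m,f,g)$ with $m=\alpha t+\beta$. For an affine function $h=h_1t+h_0$, put
$$h^\sharp(\tau)=\tfrac\beta\alpha\,(h_1+h_0\tau).$$
Then $h^\sharp(1/t)=\omega\,h(t)$, where $\omega=\beta/(\alpha t)$. If $\beta\mid d$, then
$$d+\frac d\omega=\frac d\beta\,m(t)\in m(t)\mathbb Z .$$
So the window holds at $(t,d)$ iff $d/\omega\in[-g(t),-f(t)]+m(t)\mathbb Z$. This in turn is equivalent to $d\in\mathrm{Per}(m^\sharp,-g^\sharp,-f^\sharp)$ at $\tau=1/t$. On $0<\tau\le1$, the sum of the absolute values of the coefficients of $f$ and $g$ can serve as $\kappa$.

Define
$$F_j(\tau)=\big((\{0\}\cup\{1\})+\{\tau\}^*+(0,\tau)\big)\ \cup\bigcup_{(m,f,g)\in\mathcal W_j}\mathrm{Per}(m^\sharp,-g^\sharp,-f^\sharp).$$
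A positive integer $d$ lies outside the first term iff both $d$ and $d-1$ are multiples of $\tau$, that is, iff $1/\tau$ is an integer. Hence a positive multiple $d$ of $R$ is a solution iff it lies in $F_1(\tau)\cap F_2(\tau)$ for every rational $\tau\in(0,1]$.

Let $c=(a+b)/2$. Take $E_{\rm pub}=[0,\infty)$, and use tests to define
$$E_{\rm priv}=\begin{cases}\{R\}+\{R\}^*&\text{if }p=a,\\ F_1\big(\frac{p-a}{c-a}\big)&\text{if }a<p\le c,\\ F_2\big(\frac{p-c}{b-c}\big)&\text{if }c<p\le b.\end{cases}$$
The times common to all valuations in $[a,b]\cap\mathbb Q$ are exactly the solutions of the system.

Finally, multiply all interval bounds by a common denominator of their coefficients. This makes the coefficients integers and scales all durations by the same factor. Lemma 2 then applies. ∎

**Remark 2.** Restricting one of these automata to a non-empty set $I$ of execution times makes it fully opaque for all valuations in $[a,b]\cap\mathbb Q$ iff every time in $I$ is uniformly opaque. So the existence of such a repair is undecidable too.

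## 6 The theory of uniform timed opacity with several rational parameters

Over integer valuations, it was enough to look for half-integer times. Over rational valuations, the uniformly opaque times can all be irrational, and one such time can encode an infinite sequence of choices.

A set $O\subseteq\mathbb R$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints. An *index* of $O$ is a positive integer coding a program that enumerates such a family.

### 6.1 Realizing effectively closed sets

An *lcm system* is a finite set of constraints on positive integer variables $k_1,\dots,k_r$. Each constraint has one of the forms $k_i=c$ (for a constant $c\ge1$), $k_i+k_j=k_l$, or $k_l=\operatorname{lcm}(k_i,k_j)$. For a solution $\vec k$, write
$$J(\vec k)=\big(3+k_1/k_3,\ 3+k_2/k_3\big).$$

**Lemma 4 (lcm systems).** *There is a constant $r$ such that, from an index of $O$, one can compute an lcm system in $r$ variables with the following properties.*

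1. *Every solution satisfies $k_1<k_2\le k_3$ and $J(\vec k)\subseteq O$.*
2. *Every point of $O\cap(3,4)$ lies in $J(\vec k)$ for some solution in which all $k_i\le k_3$.*

*Proof.* Consider the quadruples $(e,u,u',w)$ of positive integers such that $u<u'\le w$ and $(3+u/w,3+u'/w)$ is contained in an interval enumerated by program $e$. They form a recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem, this set is the projection of the set of positive integer solutions of one fixed polynomial equation.

Write the equation with positive coefficients on both sides, and introduce a variable for each subterm. Eliminate the products by means of
$$y^2+y=\operatorname{lcm}(y,y+1),\qquad(y+z)^2=y^2+z^2+2yz.$$
Write equalities as $y=\operatorname{lcm}(z,z)$, and set $e$ to the given index.

Add a variable $h$, together with constraints stating that $u$, $u'$ and $w$ divide $h$. Then $h+1$ is coprime to all three. Finally, put
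$$k_1=\operatorname{lcm}(h+1,u),\qquad k_2=\operatorname{lcm}(h+1,u'),\qquad k_3=\operatorname{lcm}(h+1,w).$$
We have $(k_1,k_2,k_3)=(h+1)(u,u',w)$, which gives property 1. For property 2, choose a quadruple whose interval contains the given point, and take $h$ larger than all the variables introduced before it. ∎

We will use the following elementary fact about positive integers.

(†) *A common multiple of $k$ and $k'$ is their least common multiple iff it is not of the form $\mu k+\nu k'$ with integers $\mu,\nu\ge1$.*

Indeed, in such a representation, $\mu k$ is a smaller common multiple. Conversely, a common multiple other than the least is a sum of two common multiples.

**Theorem 3 (realization).** *There is a constant $N_0$ such that, from an index of an effectively open set $O$, one can compute a PTA $\mathcal A$ with one clock and $N_0$ parameters satisfying*
$$U_{\mathbb Q}(\mathcal A)=(3,4)\setminus(O\cup\mathbb Q).$$

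The idea is that a valuation for which $d$ is *not* a private duration certifies that $d\in O$. Since $d$ is irrational, it can test relations between rational parameters only approximately. One of the tests forces the error to be so small that the approximate relations imply exact ones.

*Proof.* **Construction.** Take the lcm system of Lemma 4. The parameters are $a_1,\dots,a_r$, a unit $b$, a precision $s$, and an approximation $\theta$ of the execution time. Thus $N_0=r+3$. Let $\Lambda$ be the conjunction of the following linear constraints:

- $s>0$, $b>0$, $a_3=1$, and $b\le a_i\le1$ for all $i$;
- $a_i=cb$ for each constraint $k_i=c$, and $a_i+a_j=a_l$ for each constraint $k_i+k_j=k_l$;
- $3+a_1+2s\le\theta$ and $\theta+3s\le3+a_2$.

Write $\mathrm{Div}(f,g)=\{\theta-g\}+\{f\}^*+[s,f]$. Let $X$ be the union of the following expressions:

- $X_0=[0,\theta]\cup[\theta+s,\infty)$ and $X_1=[b,b+5s]^*$;
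- $\mathrm{Div}(b,a_i)$ for all $i$;
- for each constraint $k_l=\operatorname{lcm}(k_i,k_j)$, the expressions $\mathrm{Div}(a_i,a_l)$, $\mathrm{Div}(a_j,a_l)$ and
$$\mathrm{Min}_{ijl}=\{\theta-a_l+a_i+a_j-b\}+\{a_i\}^*+\{a_j\}^*+[s,2b].$$

Under $\Lambda$, all these bounds are non-negative. In particular,
$$d\in\mathrm{Min}_{ijl}\iff d-\theta+a_l-\mu a_i-\nu a_j\in[s-b,\,b]\ \text{ for some integers }\mu,\nu\ge1.\tag{3}$$

Take $E_{\rm pub}=[0,\infty)$ and
$$E_{\rm priv}=\begin{cases}(3,4)&\text{if }s=0\text{ and }b=0,\\ [0,\theta)\cup(\theta,\infty)&\text{if }s=0\text{ and }b>0,\\ X&\text{if }\Lambda\text{ holds},\\ [0,\infty)&\text{otherwise.}\end{cases}$$
The times that are opaque for all valuations with $s=0$ are exactly the irrationals of $(3,4)$. Fix such a $d$. We show that $d\in O$ iff some valuation satisfies $\Lambda$ and $d\notin X$.

**($\Rightarrow$)** Choose a solution with $d\in J(\vec k)$ and all $k_i\le k_3$. Put $b=1/k_3$ and $a_i=k_ib$. Choose a rational $s\in(0,b)$ so small that
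$$3+a_1+3s<d<3+a_2-3s\qquad\text{and}\qquad\lfloor d/b\rfloor(b+5s)<d.$$
The last inequality can be met because $d$ is irrational. Choose a rational $\theta\in(d-s,d)$. Then $\Lambda$ holds and $d\notin X_0\cup X_1$.

In each expression $\mathrm{Div}(f,g)$, the number $g$ is a multiple of $f$. So $d-\theta+g$ has a remainder in $(0,s)$ modulo $f$, and $d\notin\mathrm{Div}(f,g)$.

By (†), the quantity in (3) is $d-\theta$ plus a non-zero integer multiple of $b$. It is therefore larger than $b$ or smaller than $s-b$. So $d\notin\mathrm{Min}_{ijl}$, and $d\notin X$.

**($\Leftarrow$)** From $d\notin X_0$ we get $0<d-\theta<s$. Let $N=\lfloor d/b\rfloor$. Since $d>3$ and $b\le1$, we have $N\ge2/b$. From $d\notin X_1$ we get $N(b+5s)<d<(N+1)b$, and hence
$$s<b^2/10.\tag{4}$$

Consider any of the expressions $\mathrm{Div}(f,g)$. The positive number $d-\theta+g$ lies outside $f\mathbb N+[s,f]$, so it lies in $f\mathbb N+(0,s)$. As $b\le f,g\le1$ and $s<b$, we obtain
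$$|g-\mu f|<s\quad\text{for some integer $\mu$ with }1\le\mu<2/b.\tag{5}$$

Let $k_i$ be the integer that (5) gives for $\mathrm{Div}(b,a_i)$. By (4), any integers $\eta_i$ with $\sum|\eta_i|\le3/b$ satisfy
$$\Big|\sum\eta_ia_i-b\sum\eta_ik_i\Big|\le\frac{3s}b<\frac{3b}{10}.\tag{6}$$
We check that $\vec k$ is a solution of the lcm system.

- For a constraint $k_i=c$, we have $|c-k_i|\,b<s<b$, so it holds.
- For a constraint $k_i+k_j=k_l$, inequality (6) gives $|k_i+k_j-k_l|<1$, so it holds.
- Consider a constraint $k_l=\operatorname{lcm}(k_i,k_j)$. Apply (5) to $\mathrm{Div}(a_i,a_l)$. As $1+\mu\le3/b$, inequality (6) gives $b\,|k_l-\mu k_i|<s+3b/10<b$. So $k_i\mid k_l$, and likewise $k_j\mid k_l$.

  If $k_l$ were not the least common multiple, (†) would give $k_l=\mu k_i+\nu k_j$ with $\mu,\nu\ge1$. Then $1+\mu+\nu\le1+k_l\le3/b$. By (6), the quantity in (3) would lie in $(-3b/10,\,4b/10)$, which is contained in $[s-b,b]$. This contradicts $d\notin\mathrm{Min}_{ijl}$.

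Lemma 4 now gives $k_1,k_2\le k_3$. Since $a_3=1$, we have, for $i=1,2$,
$$|a_i-k_i/k_3|\le|a_i-k_ib|+(k_i/k_3)\,|k_3b-1|<2s.$$
The last two constraints of $\Lambda$ then yield
$$3+k_1/k_3<\theta<d<\theta+s<3+k_2/k_3.$$
Thus $d\in J(\vec k)\subseteq O$. ∎

**Example 2.** The set $\mathbb R\setminus\{\pi\}$ is effectively open. So there is a one-clock PTA with $U_{\mathbb Q}=\{\pi\}$. The procedure of [ALMS22] represents the execution time by a rational parameter, and no value of that parameter is uniformly opaque here.

**Remark 3.** Theorem 3 cannot be extended to more sets of irrationals. For any PTA, let $O$ be the union, over all rational valuations $v$, of the open intervals of Lemma 1 that are not included in $\mathrm{Op}(v)$. Then $O$ is effectively open, and an irrational time is uniformly opaque iff it lies outside $O$.

### 6.2 Degree of undecidability

We use Kleene's theorem that it is $\Sigma^1_1$-complete to decide whether a computable tree of finite sequences of positive integers has an infinite branch [Rog67, Chapter 16].

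**Theorem 4 ($\Sigma^1_1$-completeness).** *Over rational valuations, the uniform timed opacity problem is $\Sigma^1_1$-complete, both for general PTAs and for PTAs with one clock and $N_0$ parameters.*

*Proof.* By Lemma 1, the statement $d\in\mathrm{Op}(v)$ is arithmetical in the Dedekind cut of $d$, uniformly in $\mathcal A$ and $v$. Rational valuations are coded by integers. So the statement $\exists d\,\forall v\;d\in\mathrm{Op}(v)$ is $\Sigma^1_1$.

For hardness, let $T$ be a computable tree containing the empty sequence. The continued fractions $[3;c_1,c_2,\dots]$ put the infinite sequences of positive integers in bijection with the irrationals of $(3,4)$. The sequences extending a finite sequence $\sigma$ correspond to the irrationals of an open interval $J_\sigma$, whose rational endpoints are computable from $\sigma$.

Apply Theorem 3 to $O=\bigcup_{\sigma\notin T}J_\sigma$. The uniformly opaque times of the resulting PTA correspond exactly to the infinite branches of $T$. ∎

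## 7 A decidable subclass

Our constructions use the same parameter in lower and in upper bounds. L/U-PTAs [HRSV02] forbid this. Each of their parameters is either an *upper-bound* parameter, whose increase only weakens the constraints in which it occurs, or a *lower-bound* parameter, whose increase only strengthens them. An equality counts as two inequalities. The extremal-valuation argument of [HRSV02] and [ALMS22] adapts directly, with the most restrictive valuations in place of the most permissive ones.

**Proposition 2 (decidability).** *For an L/U-PTA $\mathcal A$, the sets $U_{\mathbb N}(\mathcal A)$ and $U_{\mathbb Q}(\mathcal A)$ both equal the set of opaque times of a TA computable from $\mathcal A$. In particular, their emptiness is decidable.*

*Proof.* Replace by *false* every inequality in which a lower-bound parameter has a non-zero coefficient, and set the upper-bound parameters to $0$. Call the resulting TA $\mathcal A^-$. Every run of $\mathcal A^-$ is a run of every $v(\mathcal A)$, so the opaque times of $\mathcal A^-$ are uniformly opaque.

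Conversely, let $d$ be uniformly opaque. Let $v$ assign $0$ to the upper-bound parameters. To the lower-bound parameters, let it assign an integer so large that every replaced inequality fails for all clock values in $[0,d]$. The runs of duration $d$ of $v(\mathcal A)$ are then runs of $\mathcal A^-$, so $d$ is opaque for $\mathcal A^-$. We conclude by [ALMS22, Proposition 1]. ∎

## 8 Conclusion

The opaque execution times of a TA can be computed. With one clock and one unknown constant, it is already undecidable whether some time is opaque for every value of that constant. With one clock and sufficiently many rational parameters, the problem lies outside the arithmetical hierarchy.

**Theory.** We did not optimize $N_0$, and we leave open the exact degree of the problem for one rational parameter. Theorem 2 needs only the private runs, whereas our proof for integer valuations uses both kinds of run. We do not know whether the problem is decidable for one clock and one integer parameter when every duration is public.

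**Existential elimination.** The experiments of [ALMS22] use the union of the sets $\mathrm{Op}(v)$, and we have studied their intersection. Our results do not determine whether one can decide, for one-clock PTAs, that this union contains all execution times.
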